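# Sequential M-quantile Arrays and the critical exponent $p=3$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Split a distribution on the line at its $L^p$-quantile of level $\tau$, split both conditional distributions in the same way, and continue. We ask whether the split points determine the distribution. The answer is known for barycenters (Hill and Monticino, 1998) and for ordinary quantiles (Fabretti and Leorato, 2020). For $p>1$, we prove that the array determines distributions with finite moment of order $p-1$, for every choice of the fixed level $\tau$, if and only if $p\le3$. In particular, the expectile array of any one level determines every integrable distribution. For each $p>3$ and all $\tau$ sufficiently close to $0$ or $1$, a continuum of absolutely continuous distributions share one array. For each $\tau$ and all sufficiently large $p$, even the uniform distribution is not determined. The positive result holds for a class of M-quantiles defined by a negative definiteness condition and a growth condition. For this class we also obtain continuous random distributions on $[0,1]$ with a prescribed law for the M-quantile, and a geometric bound on the truncation error in energy distance.

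**MSC 2020 subject classifications:** Primary 62E10; secondary 60G57.

**Keywords and phrases:** Expectiles, M-quantiles, negative definite kernels, random probability measures.

## 1. Introduction

Many random probability measures (RPMs) are built by encoding a distribution as an array on a binary tree and then sampling the array. If the first entry is a functional of interest, its law can be chosen freely.

The Sequential Barycenter Array (SBA) of Hill and Monticino [7] does this for the mean. It records successive conditional means, as in Dubins' solution of the Skorokhod embedding problem [4], and it determines every integrable distribution. Jara and Sing-Long [9] recently developed its approximation theory and applied it to mixture models. Other priors with a given law for a functional are constructed in [6, 11].

The Sequential Quantile Array (SQA) of Fabretti and Leorato [5] records conditional quantiles of a fixed level $\tau$. For $\tau=1/2$ it is the array underlying quantile pyramids [8]. It determines continuous distributions but not, in general, discrete ones. Fabretti and Leorato also consider M-quantiles [2], which include expectiles [13] and $L^p$-quantiles [3]. They approach them indirectly, through a transformation due to Jones [10].

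This suggests a question that we have not found in the literature: *if one splits at the M-quantiles themselves, does the array determine the distribution?* In the two known cases, the division of mass at a node is given by a local formula. For the SQA of a continuous distribution it is $\tau:1-\tau$, and for the SBA it is computed from three neighbouring entries. For an asymmetric expectile it already involves the whole subtree. The issue is whether the influence of arbitrarily deep levels dies out.

We show that it does whenever the absolute value of the score function is negative definite and satisfies a growth condition. For $L^p$-quantiles this covers $1<p\le3$, with no continuity assumption on the distribution. Counterexamples for every $p>3$, at sufficiently extreme levels, show that the range cannot be enlarged. The SQA enters the proof: its cell masses are exactly the weights that make a certain energy monotone along the tree.

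Section 2 defines the array and contains the identification theorem and the counterexamples. Section 3 constructs the associated RPMs. Section 4 treats Huber's score and compares our construction with the indirect one. Section 5 records what remains open.

## 2. Sequential M-quantile Array (SMA)

Fix $\tau\in(0,1)$. A *score* is an odd, continuous, nondecreasing function $\psi$ that is positive on $(0,\infty)$. Put $\varphi=|\psi|$ and
$$U\sigma(c)=\int\varphi(x-c)\,d\sigma(x).$$
We consider only finite signed measures $\sigma$ for which $U|\sigma|$ is finite everywhere. The probability measures among them form the set $\mathcal P_\psi$. The mass of a positive measure $\mu$ is written $\|\mu\|$.

**Definition 1.** An *M-quantile* of level $\tau$ of a nonzero positive measure $\mu$ is a solution $m$ of
$$(1-\tau)\int_{x\le m}\varphi(x-m)\,d\mu(x)=\tau\int_{x>m}\varphi(x-m)\,d\mu(x). \tag{2.1}$$

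A solution always exists. It is unique if $\psi$ is strictly increasing or if the support of $\mu$ is an interval. The choice $\varphi(u)=|u|^{p-1}$, $p>1$, gives the $L^p$-quantile, and $p=2$ gives the expectile.

We index arrays by finite binary words $w$, with length $|w|$ and children $w0,w1$.

**Definition 2.** A *Sequential M-quantile Array* of $\mu\in\mathcal P_\psi$ is a family $(m_w)$ obtained as follows. Set $I_\emptyset=\mathbb R$. Given the cell $I_w$, let $m_w$ be an M-quantile of $\mu|_{I_w}$, and set
$$I_{w0}=I_w\cap(-\infty,m_w],\qquad I_{w1}=I_w\cap(m_w,\infty).$$
If $\mu(I_w)=0$, then $m_w$ repeats the entry of its parent. For $\varphi(u)=|u|^{p-1}$ we call this the *$L^p$-array* of $\mu$.

The $L^2$-array of level $1/2$ is the SBA.

### 2.1. Identification for admissible scores

**Definition 3.** A score is *admissible* if

- **(A1)** $\sum_{i,j}c_ic_j\varphi(x_i-x_j)\le0$ for all finite real families with $\sum_i c_i=0$;
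- **(A2)** there is $\kappa\in(0,1)$ such that $\varphi(u/2)\le\kappa\varphi(u)$ for all $u$.

By Schoenberg's theorem [14], $|u|^r$ satisfies (A1) for $0<r\le2$. Thus the $L^p$ score is admissible for $1<p\le3$.

In this subsection $\psi$ is admissible, and positive constants $c,C$ depend only on $\tau$ and $\kappa$. Applying (A1) with coefficients $1,-2,1$ gives
$$\varphi(u+v)\le2\varphi(u)+2\varphi(v). \tag{2.2}$$
Define
$$B(\sigma,\sigma')=\iint\varphi(x-y)\,d\sigma(x)\,d\sigma'(y),\qquad Q(\sigma)=B(\sigma,\sigma).$$
By discretization and dominated convergence, (A1) implies
$$Q(\sigma)\le0\quad\text{whenever }\sigma(\mathbb R)=0. \tag{2.3}$$

For probability measures, $\mathcal E(\mu,\nu)=-Q(\mu-\nu)$ is the energy distance [15]. For expectiles it is twice the squared $L^2$ distance between the distribution functions. For $p=3$ it is only twice the squared difference of the means, so identification will need more than $\mathcal E=0$.

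It is convenient to allow an atom at a split point to be shared between the two sides. Write $\tau_0=\tau$, $\tau_1=1-\tau$ and $\gamma_w=\prod_j\tau_{w_j}$. The numbers $\gamma_w$ are the cell masses of the SQA, and they sum to one over each level.

**Definition 4.** Let $n\le\infty$. Positive measures $(\mu_w)_{|w|\le n}$ form a *balanced family of depth $n$* for the real numbers $(m_w)_{|w|<n}$ if, whenever $|w|<n$, the measure $\mu_{w0}$ is concentrated on $(-\infty,m_w]$, the measure $\mu_{w1}$ is concentrated on $[m_w,\infty)$, and
$$\mu_w=\mu_{w0}+\mu_{w1},\qquad U\mu_{wi}(m_w)=\tau_i\,U\mu_w(m_w)\quad(i=0,1). \tag{2.4}$$
We call $\mu_\emptyset$ the *root*.

The restrictions of a distribution to the cells of its SMA form a balanced family of infinite depth. Note that (2.4) is linear in the measures.

The first lemma uses a standard feature of negative definite kernels: the form $B$ is nonpositive on the $B$-orthogonal complement of a point mass. For the geometric background, see [12].

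**Lemma 2.1.** *Let the signed measures $\sigma_0,\sigma_1$ satisfy $(1-\tau)U\sigma_0(m)=\tau U\sigma_1(m)$. Put $\xi=(1-\tau)\sigma_0-\tau\sigma_1-a\delta_m$, with $a$ chosen so that $\xi(\mathbb R)=0$. Then*
$$Q(\sigma_0+\sigma_1)-\frac{Q(\sigma_0)}{\tau}-\frac{Q(\sigma_1)}{1-\tau}=\frac{-Q(\xi)}{\tau(1-\tau)}\ge0.$$

*Proof.* The hypothesis says that $B((1-\tau)\sigma_0-\tau\sigma_1,\delta_m)=0$. Since also $Q(\delta_m)=0$,
$$Q(\xi)=(1-\tau)^2Q(\sigma_0)+\tau^2Q(\sigma_1)-2\tau(1-\tau)B(\sigma_0,\sigma_1).$$
This gives the identity, and (2.3) gives the sign. □

For a balanced family of depth $n$ and $|w|<n$, set
$$\Delta_w=Q(\mu_w)-\frac{Q(\mu_{w0})}{\tau}-\frac{Q(\mu_{w1})}{1-\tau}.$$

**Lemma 2.2.** *For every $t>0$,*
$$\Delta_w\ge c\,\varphi(t)\,\mu_w\{x:|x-m_w|\ge t\}^2.$$

*Proof.* Translate so that $m_w=0$, and take $\xi$ from Lemma 2.1 with $\sigma_i=\mu_{wi}$. It is nonnegative on $(-\infty,0)$ and nonpositive on $(0,\infty)$. Let
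$$K(x,y)=\max\{\varphi(x),\varphi(y)\}=\int_0^\infty\big(1-\mathbf 1\{\varphi(x)\le s\}\mathbf 1\{\varphi(y)\le s\}\big)\,ds.$$
Since $\xi(\mathbb R)=0$, we have $\iint K\,d\xi\,d\xi=-\int_0^\infty\xi\{\varphi\le s\}^2ds\le0$. Hence
$$-Q(\xi)\ge\iint\big(K(x,y)-\varphi(x-y)\big)\,d\xi(x)\,d\xi(y).$$
The integrand is nonnegative when $xy>0$, zero when $xy=0$, and nonpositive when $xy<0$. These signs match those of $\xi\otimes\xi$, so every part of the plane contributes a nonnegative amount.

Let $A_j=[2^jt,2^{j+1}t)$ for $j\ge0$. On $A_j\times A_j$ we have $|x-y|\le\max(x,y)/2$. By (A2), the integrand there is at least $(1-\kappa)\kappa^{-j}\varphi(t)$. By Cauchy–Schwarz, these squares contribute at least
$$(1-\kappa)\varphi(t)\sum_{j\ge0}\kappa^{-j}\xi(A_j)^2\ge(1-\kappa)^2\varphi(t)\,\tau^2\mu_w([t,\infty))^2.$$
Likewise, the reflected squares contribute at least $(1-\kappa)^2\varphi(t)(1-\tau)^2\mu_w((-\infty,-t])^2$. Add the two bounds. □

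**Lemma 2.3.** *If $|w|\le n-2$ and $v$ is either child of $w$, then*
$$c\,\varphi(m_v-m_w)\|\mu_v\|\le U\mu_w(m_w)\le C\varphi(m_v-m_w)\|\mu_v\|.$$

*Proof.* Reflection exchanges the children and replaces $\tau$ by $1-\tau$, so we may take $v=w1$. By (2.4), it suffices to bound $U\mu_v(m_w)$, and we may assume $\mu_v\ne0$.

Put $t=m_v-m_w$. If $t<0$, then $\mu_{v0}=0$ while $U\mu_v(m_v)>0$, contrary to (2.4). Thus $t\ge0$. Since $\mu_{v0}$ is concentrated on $[m_w,m_v]$ and $\mu_{v1}$ on $[m_v,\infty)$,
$$\tau U\mu_v(m_v)=U\mu_{v0}(m_v)\le\varphi(t)\|\mu_v\|,$$
$$(1-\tau)U\mu_v(m_v)=U\mu_{v1}(m_v)\le U\mu_v(m_w).$$
Substitute these, respectively, into the following consequences of (2.2):
$$U\mu_v(m_w)\le2\varphi(t)\|\mu_v\|+2U\mu_v(m_v),$$
$$\varphi(t)\|\mu_v\|\le2U\mu_v(m_w)+2U\mu_v(m_v).\qquad\square$$

We now show that two consecutive levels of splitting always remove a fixed fraction of the energy. Define
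$$S_k=\sum_{|w|=k}\frac{Q(\mu_w)}{\gamma_w},\qquad H_w=\|\mu_w\|\,U\mu_w(m_w).$$

**Lemma 2.4.** *There is $\rho=\rho(\tau,\kappa)\in(0,1)$ such that every balanced family of depth $n$ satisfies*
$$S_k\le\rho^{\lfloor k/2\rfloor}Q(\mu_\emptyset)\qquad(k\le n).$$
*If $n=\infty$, then $\sum_{|w|=k}\|\mu_w\|\delta_{m_w}$ converges weakly to $\mu_\emptyset$ as $k\to\infty$.*

*Proof.* Let $|w|\le n-2$. Choose a child $v$ with $\|\mu_v\|\ge\|\mu_w\|/2$, and put $t=|m_v-m_w|$. By (2.2) and Lemma 2.3,
$$Q(\mu_w)\le4H_w\le C\varphi(t)\|\mu_v\|^2.$$
Suppose $t>0$. Every point is at distance at least $t/2$ from $m_w$ or from $m_v$. Therefore one of
$$\mu_w\{|x-m_w|\ge t/2\},\qquad\mu_v\{|x-m_v|\ge t/2\}$$
is at least $\|\mu_v\|/2$. Lemma 2.2 and $\varphi(t)\le4\varphi(t/2)$ now give
$$H_w\le C(\Delta_w+\Delta_{w0}+\Delta_{w1}).$$
This also holds when $t=0$, because then $H_w=0$.

We have $S_k-S_{k+1}=\sum_{|w|=k}\Delta_w/\gamma_w\ge0$ and $\gamma_{wi}\le\gamma_w$. Summing over a level, we obtain
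$$S_k\le4\sum_{|w|=k}\frac{H_w}{\gamma_w}\le C(S_k-S_{k+2}), \tag{2.5}$$
where we may take $C>1$. The first assertion follows with $\rho=1-1/C$.

If $n=\infty$, Cauchy–Schwarz and (2.5) give
$$\sum_{|w|=k}\int\sqrt{\varphi(x-m_w)}\,d\mu_w\le\sum_{|w|=k}\sqrt{H_w}\le\Big(\sum_{|w|=k}\frac{H_w}{\gamma_w}\Big)^{1/2}\longrightarrow0.$$
Thus $\sum_{|w|=k}\mu_w\{|x-m_w|\ge\varepsilon\}\to0$ for every $\varepsilon>0$, which proves the second assertion. □

**Theorem 2.1.** *Let $\psi$ be admissible. Let $\mu,\nu\in\mathcal P_\psi$ be the roots of two balanced families of depth $n$ for the same array.*

*(i) If $n<\infty$, then $\mathcal E(\mu,\nu)\le\rho^{\lfloor n/2\rfloor}Q(\mu+\nu)$.*

*(ii) If $n=\infty$, then $\mu=\nu$.*

*In particular, two distributions in $\mathcal P_\psi$ with a common SMA are equal.*

*Proof.* Let $a,b$ be real and let $k\le n$ be finite. Apply Lemma 2.1 repeatedly to the measures $a\mu_w+b\nu_w$. Then use $\varphi\ge0$ and apply Lemma 2.4 to the balanced family $|a|\mu_w+|b|\nu_w$. This gives
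$$
\begin{aligned}
Q(a\mu+b\nu)&\ge\sum_{|w|=k}\frac{Q(a\mu_w+b\nu_w)}{\gamma_w}\ge-\sum_{|w|=k}\frac{Q(|a|\mu_w+|b|\nu_w)}{\gamma_w}\\
&\ge-\rho^{\lfloor k/2\rfloor}Q(|a|\mu+|b|\nu).
\end{aligned}\tag{2.6}
$$
Taking $a=1$, $b=-1$ and $k=n$ proves (i).

Let $n=\infty$. Apply (2.6) to the subtree below $w$ and let $k\to\infty$. It follows that $Q$ is nonnegative on the linear span of $\mu_w$ and $\nu_w$.

Suppose both measures are nonzero. Denote their normalizations by $\bar\mu_w,\bar\nu_w$, and set $\sigma=\bar\mu_w-\bar\nu_w$. By (2.3), $Q(\sigma)=0$. Cauchy–Schwarz for $Q$ on the span gives $B(\sigma,\bar\mu_w)=0$. Cauchy–Schwarz for $-Q$ on measures of mass zero gives $B(\sigma,\delta_y-\bar\mu_w)=0$ for every $y$. Adding,
$$U\bar\mu_w(y)=U\bar\nu_w(y)\qquad(y\in\mathbb R). \tag{2.7}$$

Now descend the tree. Suppose that $\|\mu_w\|=\|\nu_w\|>0$, as is true at the root. By (2.7), $U\mu_w(m_w)$ and $U\nu_w(m_w)$ have a common value $u$.

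- If $u>0$, then $U\mu_{wi}(m_w)=\tau_iu=U\nu_{wi}(m_w)$ for both children. These measures are therefore nonzero, and (2.7) at $wi$, with $y=m_w$, gives $\|\mu_{wi}\|=\|\nu_{wi}\|>0$. We continue with both children.
- If $u=0$, then $\mu_w=\nu_w=\|\mu_w\|\delta_{m_w}$. By (2.4), every descendant $v$ carrying mass in either family has $m_v=m_w$. We stop at $w$.

Consequently $\sum_{|w|=k}\|\mu_w\|\delta_{m_w}=\sum_{|w|=k}\|\nu_w\|\delta_{m_w}$ for every $k$. Lemma 2.4 yields $\mu=\nu$. □

### 2.2. $L^p$-arrays with $p>3$

Condition (A1) fails for $p>3$. The next theorem shows that identification fails with it.

**Theorem 2.2.** *For every $p>3$ there is $\tau_*(p)>0$ with the following property. If $\min(\tau,1-\tau)<\tau_*(p)$, then a continuum of absolutely continuous distributions on $[0,1]$ have the same $L^p$-array of level $\tau$.*

*Proof.* By reflection it suffices to treat small $\tau$. Put $r=p-1>2$, $\theta=\tau/(1-\tau)$ and
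$$Z(\mu)=\int(1-x)^r\,d\mu(x).$$
We construct a repeating pattern of two splits that amplifies differences in $Z$.

*Step 1: the parameters.* For small $t>0$, let $d=t^{r/2}$ and $a=1+rt/2$. For $u,v\in\{1/2,2\}$ define
$$A(u,v)=adv\big(1+u(1-t)^r\big),\qquad\Phi(u,v)=\frac{A(u,v)+ud^2}{A(u,v)+u+1}.$$
As $t\to0$,
$$\Phi(u,v)=dv\Big[1+rt\Big(\frac12-\frac{u}{1+u}\Big)+O(t^2+d)\Big].$$
Because $r>2$, we have $d=o(t)$. The coefficient of $rt$ is $1/6$ for $u=1/2$ and $-1/6$ for $u=2$. We can therefore fix $t$ such that $2d<1$ and
$$\Phi(1/2,2)>2d,\qquad\Phi(2,1/2)<d/2. \tag{2.8}$$

Define $\varepsilon_1,\varepsilon_2>0$ by $\varepsilon_1^r=\theta/(ad^2)$ and $\varepsilon_2^r=\theta d$. Set
$$g_1(x)=\varepsilon_1x,\qquad g_2(x)=1-t-\varepsilon_2(1-x),$$
and let $\eta$ be uniform on $[1-\theta,1]$. For small $\theta$, the intervals $g_1([0,1])$, $g_2([0,1])$ and $[1-\theta,1]$ are disjoint and lie in $[0,1]$ in this order.

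Given distributions $\nu_1,\nu_2$ on $[0,1]$, consider the probability mixture
$$\mu=b_1(g_1)_*\nu_1+b_2(g_2)_*\nu_2+b_3\eta \tag{2.9}$$
subject to
$$
\begin{aligned}
b_2\varepsilon_2^rZ(\nu_2)&=\theta b_3\int(x-1+t)^r\,d\eta,\\
b_1\varepsilon_1^rZ(\nu_1)&=\theta\Big[b_2\int(g_2(x)-\varepsilon_1)^r\,d\nu_2+b_3\int(x-\varepsilon_1)^r\,d\eta\Big].
\end{aligned}\tag{2.10}
$$
These are the equations (2.1) for $m_1=1-t$ and $m_\emptyset=\varepsilon_1$.

Suppose $Z(\nu_1)=d/v$ and $Z(\nu_2)=d/u$. Then (2.10) determines the weights. As $\theta\to0$, the three intervals shrink to $0$, $1-t$ and $1$. Uniformly over such $\nu_1,\nu_2$, we get
$$b_2/b_3\to u,\qquad b_1/b_3\to A(u,v),\qquad Z(\mu)\to\Phi(u,v).$$
By (2.8), for all sufficiently small $\theta$,
$$
\begin{aligned}
(Z(\nu_1),Z(\nu_2))=(d/2,2d)&\ \Longrightarrow\ Z(\mu)>2d,\\
(Z(\nu_1),Z(\nu_2))=(2d,d/2)&\ \Longrightarrow\ Z(\mu)<d/2.
\end{aligned}\tag{2.11}
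$$
Fix any such $\theta$.

*Step 2: iteration.* Let $\mathcal C_0$ be the set of all distributions on $[0,1]$. Let $\mathcal C_{n+1}$ consist of the mixtures (2.9) that satisfy (2.10) with $\nu_1,\nu_2\in\mathcal C_n$. Both (2.9) and (2.10) are linear and weakly continuous in $(b_1\nu_1,b_2\nu_2,b_3)$. By induction, the sets $\mathcal C_n$ are convex, weakly compact and decreasing.

The set $Z(\mathcal C_0)$ contains $[d/2,2d]$. By (2.11) and convexity, this property passes from $\mathcal C_n$ to $\mathcal C_{n+1}$. By compactness, $\mathcal C=\bigcap_n\mathcal C_n$ satisfies
$$Z(\mathcal C)\supseteq[d/2,2d].$$
Thus $\mathcal C$ contains a continuum of distributions.

*Step 3: the members of $\mathcal C$.* On $\mathcal C_1$ we have $Z\ge\min\{t^r,Z(\eta)\}>0$. Represent $\mu\in\mathcal C$ as in (2.9) with $\nu_1,\nu_2\in\mathcal C_1$. Then (2.10) bounds $b_2/b_3$ and $b_1/(b_2+b_3)$ away from $0$ and $\infty$. Hence all three weights are at least some $b_*>0$ independent of $\mu$. Since the three intervals are disjoint, the representation is unique, and so $\nu_1,\nu_2\in\mathcal C$.

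Let $s_*$ be the supremum of the masses of the singular parts of members of $\mathcal C$. By (2.9), $s_*\le(1-b_*)s_*$. Thus every member is absolutely continuous.

Finally, $L^p$-quantiles commute with increasing affine maps. The array of $\mu\in\mathcal C$ therefore satisfies $m_\emptyset=\varepsilon_1$, $m_1=1-t$, and
$$m_{0w}(\mu)=g_1(m_w(\nu_1)),\qquad m_{10w}(\mu)=g_2(m_w(\nu_2)),\qquad m_{11w}(\mu)=m_w(\eta).$$
By induction on the length of the word, every entry is the same for all $\mu\in\mathcal C$. □

Theorems 2.1 and 2.2 together give the threshold.

**Corollary 2.1.** *Let $p>1$. The map from distributions with finite absolute moment of order $p-1$ to their $L^p$-arrays of level $\tau$ is injective for every $\tau\in(0,1)$ if and only if $p\le3$.*

The distributions in Theorem 2.2 have gaps in their support, and the level is extreme. For large $p$, neither feature is needed.

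When $\tau=1/2$, the next result says that a Haar-type system of dilations and translations, together with the constants, is incomplete in $L^1[0,1]$. Studying such systems through an analytic symbol is an established method; see [1].

**Theorem 2.3.** *For every $\tau\in(0,1)$ there is $p_*(\tau)$ with the following property. If $p>p_*(\tau)$, then there are nonuniform densities on $[0,1]$, arbitrarily close to $1$ in the supremum norm, that have the same $L^p$-array of level $\tau$ as the uniform distribution.*

*Proof.* The $L^p$-quantile $s$ of the uniform distribution solves $(1-\tau)s^p=\tau(1-s)^p$. Hence $s=1/2+O(1/p)$. Every cell of the array is divided in the ratio $s:1-s$.

Let $P^-$ and $P^+$ be the distributions with densities
$$\frac{p(s-x)^{p-1}}{s^p}\ \text{ on }[0,s],\qquad\frac{p(x-s)^{p-1}}{(1-s)^p}\ \text{ on }(s,1].$$
A density $f$ on $[0,1]$ has $L^p$-quantile $s$ exactly when $\int f\,dP^-=\int f\,dP^+$.

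Let $T$ be the map that rescales each of $[0,s]$ and $(s,1]$ increasingly and affinely to the unit interval. Take complex numbers $z_0,z_1$ with $\zeta=\max(|z_0|,|z_1|)<1$. Define step functions $e,z$ by $(e,z)=(s-1,z_0)$ on $[0,s]$ and $(e,z)=(s,z_1)$ on $(s,1]$. Put
$$h(x)=\sum_{n\ge0}e(T^nx)\prod_{j<n}z(T^jx).$$
Under Lebesgue measure the successive branches of $T$ are independent, and $e$ has mean zero. The summands are therefore centered and orthogonal, so
$$\int_0^1h=0,\qquad\|h\|_\infty\le\frac1{1-\zeta},\qquad0<\|h\|_2^2\le\frac1{1-\zeta}. \tag{2.12}$$

On each cell of level $n$, the function $h$ is a constant plus a multiple of $h\circ T^n$, and $T^n$ rescales that cell to the unit interval. Suppose that
$$D:=\int h\,dP^+-\int h\,dP^-=0.$$
For small real $\varepsilon$, the densities $1+\varepsilon\operatorname{Re}h$ and $1+\varepsilon\operatorname{Im}h$ then satisfy (2.1) on every cell of the uniform array. For $\varepsilon\ne0$, at least one of them is nonuniform. It remains to find $z_0,z_1$ with $D=0$.

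Set
$$k=\Big\lfloor\log_2\frac{p}{\log\log p}\Big\rfloor,\qquad z_1=\exp(-\alpha/k),\qquad z_0=\exp(-\beta/k).$$
The following estimates, as $p\to\infty$, are uniform for $\alpha,\beta$ in compact subsets of the open right half-plane. By (2.12), $\|h\|_\infty=O(k)$ and $\|h\|_1=O(\sqrt k)$.

Let $E$ be the rightmost cell of level $k$ in $[0,1]$. Its length $\ell=(1-s)^k$ satisfies $p\ell\asymp\log\log p$. Hence
$$P^+(E^c)=\Big(1-\frac{\ell}{1-s}\Big)^p\longrightarrow0,\qquad\int_E|h\circ T^k|\,dP^+\le\frac{p\ell}{1-s}\|h\|_1=o(k).$$
On $E$ we have $h=s\sum_{j<k}z_1^j+z_1^k\,h\circ T^k$. It follows that
$$\frac2k\int h\,dP^+\longrightarrow F(\alpha),\qquad F(\alpha)=\frac{1-\exp(-\alpha)}{\alpha}.$$
The same argument on the leftmost cell gives $(2/k)\int h\,dP^-\to-F(\beta)$. Thus $2D/k\to F(\alpha)+F(\beta)$.

Now $F(1)>0$, whereas $\operatorname{Re}F(3\pi i/2)=-2/(3\pi)<0$. By continuity there is $\alpha_0$ in the open right half-plane with $\operatorname{Re}F(\alpha_0)=0$. Fix $\beta=\overline{\alpha_0}$. The holomorphic functions $\alpha\mapsto2D/k$ converge locally uniformly to a nonconstant function that vanishes at $\alpha_0$. By Rouché's theorem, $D$ has a zero near $\alpha_0$ for every sufficiently large $p$. □

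## 3. SMA random probability measures

In this section $\psi$ is admissible. Let $\mathcal A$ be the space of families $x=(x_w)$ with entries in $(0,1)$, with the product topology. As in [5, 7], start from $J_\emptyset=[0,1]$ and let $m_w$ divide $J_w$ into closed intervals $J_{w0},J_{w1}$ in the ratio $x_w:1-x_w$.

### 3.1. Reconstruction and stopping rule

The reconstruction runs from the leaves to the root. Fix $n$ and put $\pi_w=\delta_{m_w}$ for $|w|=n$. For shorter words set
$$\pi_w=a_w\pi_{w0}+(1-a_w)\pi_{w1},\qquad a_w=\frac{\tau U\pi_{w1}(m_w)}{\tau U\pi_{w1}(m_w)+(1-\tau)U\pi_{w0}(m_w)}. \tag{3.1}$$
Each $\pi_w$ is concentrated in the interior of $J_w$, so $0<a_w<1$. The output $\mu^{[n]}=\pi_\emptyset$ has $2^n$ atoms, and $x_\emptyset$ is exactly an M-quantile of it.

For the mean, (3.1) reduces to the inversion formula of [7]. For the discontinuous score $\psi=\operatorname{sign}$, it would give the rule $a_w=\tau$ of [5].

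**Theorem 3.1.** *For every $x\in\mathcal A$, the measures $\mu^{[n]}$ converge weakly to a distribution $R(x)$. It is the root of a balanced family of infinite depth for $(m_w)$, with $\mu_w$ concentrated on $J_w$. The map $R$ is continuous for the weak topology, and*
$$\mathcal E(\mu^{[n]},R(x))\le4\varphi(1)\rho^{\lfloor n/2\rfloor}.$$

*Proof.* Multiply each $\pi_w$ by the product of the weights in (3.1) along the path to $w$. This gives a balanced family of depth $n$ with root $\mu^{[n]}$.

From any sequence of values $n\to\infty$, a diagonal argument extracts a subsequence along which every member of the family converges weakly. The support conditions and (2.4) pass to the limit. By Theorem 2.1(ii), the limiting root does not depend on the subsequence. This proves convergence, and Theorem 2.1(i) gives the bound.

If $x^{(j)}\to x$, apply the same argument to the infinite balanced families with roots $R(x^{(j)})$. Each split point converges and $\varphi$ is uniformly continuous on $[-1,1]$. Every subsequential limit is therefore balanced for the array of $x$, and its root is $R(x)$. □

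Thus a depth of order $\log(1/\varepsilon)$ ensures an energy error of at most $\varepsilon$, uniformly over all arrays.

### 3.2. Properties of SMA random distributions

Let $\lambda_1,\lambda$ be probability measures on $(0,1)$. Take independent variables $X_\emptyset\sim\lambda_1$ and $X_w\sim\lambda$ for $w\ne\emptyset$. Since $R$ is continuous, $R(X)$ is an RPM.

**Theorem 3.2.** *Almost surely, $R(X)$ has no atoms, has support $[0,1]$, and is the unique member of $\mathcal P_\psi$ with SMA $(m_w)$. Its M-quantile of level $\tau$ has law $\lambda_1$. If $\lambda_1$ and $\lambda$ have full support, then the law of $R(X)$ has full weak support in the distributions on $[0,1]$.*

*Proof.* Let $(\mu_w)$ be a family given by Theorem 3.1. Lemma 2.3 shows that
$$\|\mu_{w0}\|\,\varphi(m_w-m_{w0})\asymp\|\mu_{w1}\|\,\varphi(m_{w1}-m_w), \tag{3.2}$$
with uniform constants. In particular, all the masses are positive.

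Call $w$ *good* if $X_w,X_{w0},X_{w1}\in[\varepsilon,1-\varepsilon]$, and *bad* otherwise. Choose $\varepsilon>0$ so that a nonempty word is bad with probability at most $1/5$. At a good word, both distances in (3.2) lie between $\varepsilon^2|J_w|$ and $|J_w|$. By (2.2), their $\varphi$-values are comparable. Hence there is a constant $q<1$ such that, at every good word,
$$\|\mu_{wi}\|\le q\|\mu_w\|,\qquad|J_{wi}|\le q|J_w|\qquad(i=0,1).$$

Along a path, the events that the words at alternate levels are bad involve disjoint sets of variables. The probability that some path of $2k$ steps from a given nonempty word contains only bad words is therefore at most $4^k5^{-k}$. Almost surely, then, every infinite path contains infinitely many good words. By König's lemma,
$$\max_{|w|=n}\|\mu_w\|\to0,\qquad\max_{|w|=n}|J_w|\to0.$$

A point belongs to at most two cells of each level, so $R(X)$ has no atoms. Every cell has positive mass, so the support is $[0,1]$. In the absence of atoms, $\mu_w$ is the restriction of $R(X)$ to $J_w$. Thus $(m_w)$ is its SMA, and its M-quantile is $X_\emptyset$. Uniqueness follows from Theorem 2.1.

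Finally, let $\mu$ have a positive continuous density on $[0,1]$. Each split of its SMA is interior to its cell, so the array comes from some $x\in\mathcal A$. Theorem 2.1 gives $R(x)=\mu$. Hence $R$ has dense range. The preimage of a nonempty weakly open set is then nonempty and open. It has positive probability when $\lambda_1$ and $\lambda$ have full support. □

## 4. A generalization and a comparison

### 4.1. Huber's score

Bounded scores violate (A2). For distributions whose support is a compact interval, however, only the behaviour of the score near zero matters. The next result covers Huber's score $\psi(u)=\max(-b,\min(u,b))$, $b>0$, which agrees near zero with the expectile score.

**Theorem 4.1.** *Let $\psi$ be a score that agrees with an admissible score near zero. If $\mu$ has support $[0,1]$, then no other distribution on $[0,1]$ shares its SMA.*

*Proof.* Let $\mu_w=\mu|_{I_w}$, and let $J_w$ be the closure of $I_w\cap[0,1]$. By (2.1) and induction, $m_w$ is interior to $J_w$.

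Suppose that the intervals along some path decrease to $[a,b]$ with $a<b$. By symmetry, assume that the path turns right infinitely often. At those turns,
$$U\mu_{w1}(m_w)\ge\int_{(a,b)}\varphi(x-a)\,d\mu>0.$$
The discarded left cells are disjoint, so $U\mu_{w0}(m_w)\le\varphi(1)\mu(I_{w0})\to0$. This contradicts (2.4). By König's lemma, $\max_{|w|=n}|J_w|\to0$.

Let $\nu$ be a distribution on $[0,1]$ with the same array, and put $\nu_w=\nu|_{I_w}$. Beyond some level, (2.4) involves $\psi$ only where it agrees with the admissible score. At that level, Theorem 2.1 gives $\nu_w=c_w\mu_w$ with $c_w\ge0$. If this holds at both children of $v$, then (2.4) and $U\mu_v(m_v)>0$ force $c_{v0}=c_{v1}$. Moving up to the root gives $\nu=\mu$. □

### 4.2. Comparison with the indirect construction

By [10], the expectiles of a nondegenerate integrable variable $Y$ are the quantiles of
$$G(y)=\frac{\mathbb E(y-Y)_+}{\mathbb E|Y-y|}. \tag{4.1}$$
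Section 4.2 of [5] proposes drawing $G$ from a random SQA and inverting (4.1). This requires $G$ to lie in the range of the transformation. In particular, $G$ must be Lipschitz on $[0,1]$, since it is a ratio of Lipschitz functions with a positive denominator.

For a fixed base measure $\lambda\ne\delta_\tau$ on $(0,1)$, this almost surely fails. Follow at each split the child for which the ratio of $G$-mass to length is larger. At each step the ratio is multiplied by
$$\max\Big\{\frac{\tau}{X_w},\frac{1-\tau}{1-X_w}\Big\}\ge1.$$
After the first step these factors are i.i.d. and exceed $1$ with positive probability, so the ratio tends to infinity. Theorem 3.2, by contrast, applies to every base measure on $(0,1)$.

## 5. Concluding remarks

The identification property of the barycenter array extends to all expectiles, and to all $L^p$-quantiles with $1<p\le3$. No larger exponent works at every level.

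We have not determined the exact set of exponents that work at a single prescribed level $\tau$. Our results show that this set contains $(1,3]$ and is bounded. They also show that the infimum of the exponents $p>1$ for which identification fails tends to $3$ as $\tau\to0$ or $\tau\to1$. The case $p=4$, $\tau=1/2$ is left open.
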